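\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem*{claim}{Claim}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dom}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{QUARKS revisited: Convergence of normalized Alternating Least Squares for Kronecker Vector-AutoRegressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we re-examine the convergence theorem of Sinquin and Verhaegen for the identification of Kronecker Vector Auto-Regressive (VAR) models. It asserts that, for infinitely many samples, a normalized Alternating Least Squares (ALS) sweep is a contraction whose only fixed point is the true parameter. This statement cannot be proved at full strength because it is false: a stable model on a $3\times3$ grid meets all its assumptions and has a second, attracting fixed point. We prove the asserted conclusion when the covariance of the regressors is a Kronecker product. The proof is one application of Pythagoras' theorem and gives the contraction constant zero. For invertible factor matrices the added condition is also necessary, so the short proof covers every such model for which the conclusion is true. For other covariances, we give an explicit condition on the initial guess that ensures convergence.
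\end{abstract}

\section{Introduction}
Kronecker models describe the dynamics of an $N\times N$ sensor array with two $N\times N$ factor matrices in place of one $N^2\times N^2$ coefficient matrix. They appear as QUARKS models in \cite{quarks} and as matrix autoregressions in \cite{chen}. The least-squares cost is quadratic in each factor separately, which makes ALS the natural way to minimize it.

The main theorem of \cite{quarks} concerns ALS with a column-wise normalization. It states that the limiting iteration is a contraction, and hence recovers the true factors from any non-zero initial guess. The argument adapts a fixed-point analysis for vector unknowns \cite{li}. It consists of an invariance estimate, bounds on the derivatives of three maps, and the Contraction Mapping Theorem. A recent analysis of penalized matrix autoregressions \cite{xu} reaches conclusions of a different kind: convergence to a stationary point from an arbitrary start, and accuracy from a carefully chosen one.

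The same questions arose earlier for Hammerstein systems. Stoica \cite{stoica} showed that the alternating iteration without normalization may fail to converge. Bai and Li \cite{bai} proved that the normalized iteration converges in one step for finite impulse response models with i.i.d.\ inputs. In rank-one matrix sensing, termination after two updates is known for the identity operator \cite[Sec.~7.1.1]{chi}, and nearly isometric operators are handled in \cite{jain} as a perturbation of the power method. Closest to our setting, \cite[Sec.~3.4]{oseledets} reduces ALS with a Kronecker product Hessian to the block power method. The one-step mechanism behind Theorem~\ref{thm-main} is therefore not ours. We obtain it directly from the cost function, with no change of variables, normal equations or spectral argument, and we show that it is the only way in which the map of \cite{quarks} can be a contraction.

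The contributions are a short proof of the corrected theorem (Theorem~\ref{thm-main}), a converse showing that the correction cannot be weakened for invertible factors (Theorem~\ref{thm-converse}), a convergence result for other covariances (Theorem~\ref{thm-cone}), and a counterexample to the original statement (Proposition~\ref{prop-counter}). No lemma of \cite{quarks} or \cite{li} is used.

Section II collects two facts on weighted norms, and Section III formulates the iteration and the original claim. Section IV contains the convergence results and Section V the counterexamples. Theorems~\ref{thm-converse} and \ref{thm-cone} are proved in the appendix; Theorem~\ref{thm-main} does not depend on them.

\emph{Notations.} Matrices and vectors are real and written in boldface. The $j$-th column of $\X$ is $\mb{x}_j$ and its entries are $x_{ij}$. For a symmetric positive-definite matrix $\mb{W}$, written $\mb{W}\succ0$, we set $\langle\X,\X'\rangle_{\mb{W}}=\tr(\X^T\mb{W}\X')$ and denote the associated norm by $\|\cdot\|_{\mb{W}}$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the Euclidean or spectral norm.

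\section{Preliminaries}
\begin{defn}
A matrix $\Sig\in\mathbb{R}^{N^2\times N^2}$ is \emph{separable} if $\Sig=\bQ\otimes\bP$ for some $N\times N$ matrices $\bP,\bQ\succ0$.
\end{defn}
\noindent
The mixed-product rule and the multiplicativity of the trace under $\otimes$ give
\begin{equation}\label{product}
\langle\Y\otimes\X,\Y'\otimes\X'\rangle_{\bQ\otimes\bP}
=\langle\Y,\Y'\rangle_{\bQ}\,\langle\X,\X'\rangle_{\bP}.
\end{equation}
The next lemma is a form of Wielandt's inequality. It is needed only for Theorem~\ref{thm-cone}.

\begin{lem}\label{lem-proj}
Let $\mb{W}\succ0$ and $m\mb{W}\preceq\Sig\preceq M\mb{W}$ with $m>0$, and put
\begin{equation}\label{eta}
\eta=\frac{M-m}{2\sqrt{mM}}.
\end{equation}
Let $\mb{R}$ be $\mb{W}$-orthogonal to a subspace $\mathcal{V}$ of matrices, and let $\mb{Z}$ minimize $\|\mb{Z}-\mb{R}\|_{\Sig}$ over $\mathcal{V}$. Then $\|\mb{Z}\|_{\mb{W}}\le\eta\|\mb{R}\|_{\mb{W}}$.
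\end{lem}
\noindent\textbf{Proof.}
The symmetric form $\frac{M+m}{2}\langle\cdot,\cdot\rangle_{\mb{W}}-\langle\cdot,\cdot\rangle_{\Sig}$ has norm at most $\frac{M-m}{2}$ relative to $\|\cdot\|_{\mb{W}}$. Evaluate it at $(\mb{Z},\mb{Z}-\mb{R})$. Since $\langle\mb{Z},\mb{Z}-\mb{R}\rangle_{\Sig}=0$ and $\langle\mb{Z},\mb{R}\rangle_{\mb{W}}=0$,
\[
\|\mb{Z}\|_{\mb{W}}^2\le\frac{M-m}{M+m}\|\mb{Z}\|_{\mb{W}}
\sqrt{\|\mb{Z}\|_{\mb{W}}^2+\|\mb{R}\|_{\mb{W}}^2}.
\]
Squaring and rearranging gives the bound. \qed

\section{Problem formulation}
\subsection{QUARKS models and the limiting cost}
As in \cite[Theorem~1]{quarks}, the temporal order and the Kronecker rank equal one and there is no regularization. The data satisfy
\begin{equation}\label{model}
\mb{S}(k)=\A^T\mb{U}(k)\B+\mb{E}(k)
\end{equation}
with non-zero $\A,\B\in\mathbb{R}^{N\times N}$. We write the left factor as a transpose so that the $(i,j)$ output is $\mb{a}_i^T\mb{U}(k)\mb{b}_j$ plus noise, in agreement with the regression matrices of \cite[Sec.~V-A]{quarks}. The VAR model has $\mb{U}(k)=\mb{S}(k-1)$. We also allow a measured input $\mb{U}(k)$, as in the first case study of \cite{quarks}.

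The assumptions of \cite{quarks} are the following.
\begin{itemize}
\item \textbf{A1}: the noise entries are i.i.d., centered, and of finite variance $\sigma^2$.
\item \textbf{A2}: the regressors are persistently exciting, that is, their data matrix has full column rank.
\item \textbf{A3}: the column norms of $\B$ are known and its first non-zero entry is positive. The variant with $\A$ in place of $\B$ is obtained by transposing \eqref{model}.
\item \textbf{A4}: the iteration does not start at zero.
\end{itemize}
Let $\mb{u}(k)$ and $\mb{e}(k)$ be the vectorizations of $\mb{U}(k)$ and $\mb{E}(k)$. When the number $N_t$ of samples tends to infinity, we use \textbf{A1} and \textbf{A2} in their usual asymptotic form:
\begin{equation}\label{moments}
\begin{gathered}
\frac1{N_t}\sum_k\mb{u}(k)\mb{u}(k)^T\to\Sig\succ0,\\
\frac1{N_t}\sum_k\mb{e}(k)\mb{u}(k)^T\to\mb{0}.
\end{gathered}
\end{equation}
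For a stable VAR model satisfying \textbf{A1} with $\sigma>0$, these limits hold almost surely by the ergodic theorem. Indeed, the stationary solution is a square-integrable causal function of the i.i.d.\ noise, and the effect of the initial state decays geometrically. In that case $\Sig$ is the unique solution of
\begin{equation}\label{lyap}
\Sig=(\B\otimes\A)^T\Sig(\B\otimes\A)+\sigma^2\Id.
\end{equation}

Let $(\X,\Y)$ be an estimate of $(\A,\B)$. Its vectorized residual is $\mb{e}(k)-(\Y\otimes\X-\B\otimes\A)^T\mb{u}(k)$. By \eqref{moments}, the mean squared residual, less a term independent of $(\X,\Y)$, converges coefficient by coefficient to the polynomial
\begin{equation}\label{cost}
J(\X,\Y)=\|\Y\otimes\X-\B\otimes\A\|_{\Sig}^2 .
\end{equation}
When one argument is fixed and non-zero, $J$ is a strictly convex quadratic function of the other. The least-squares updates therefore converge to the partial minimizers of $J$.

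\subsection{The normalized ALS}
In the limit, one sweep is the map $\F=\F_3\circ\F_2\circ\F_1$, where:
\begin{enumerate}
\item $\F_1(\X)$ minimizes $J(\X,\cdot)$;
\item $\F_2(\Y)$ rescales each column $\mb{y}_j$ to the length $\|\mb{b}_j\|_2$, then chooses the overall sign that makes the first non-zero entry positive;
\item $\F_3(\Y)$ minimizes $J(\cdot,\Y)$.
\end{enumerate}
Without the choice of sign, $-\A$ would trivially be a second fixed point. The map $\F$ is defined on the set $\Dom$ of all $\X\ne\mb{0}$ such that column $j$ of $\F_1(\X)$ is non-zero whenever $\mb{b}_j\neq\mb{0}$. Since $J\ge0$ and $J(\A,\B)=0$,
\begin{equation}\label{truth}
\F_1(\A)=\B,\qquad\F_3(\B)=\A,\qquad\F(\A)=\A.
\end{equation}
With $X_a=\{\X:\|\mb{x}_i\|_2\le\|\mb{a}_i\|_2\text{ for all }i\}$, the statement under study reads as follows.

\begin{claim}[{\cite[Theorem~1]{quarks}}]
Under \textbf{A1}--\textbf{A4}, the map $\F$ is a contraction of $X_a$ into itself and $\A$ is its unique fixed point.
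\end{claim}
\noindent
Since $\F$ is not defined everywhere, we only ask for these properties on $X_a\cap\Dom$. Even so, the Claim is false (Section~\ref{sec-counter}).

\section{Convergence of the normalized ALS}
\subsection{Convergence proof for separable covariances}
\begin{thm}\label{thm-main}
Assume \eqref{moments}, \textbf{A3} and
\begin{itemize}
\item \textbf{A5}: the covariance is separable, $\Sig=\bQ\otimes\bP$.
\end{itemize}
Then $\Dom=\{\X:\langle\X,\A\rangle_{\bP}\ne0\}$ and $\F(\X)=\A$ for all $\X\in\Dom$. Hence $\F$, extended by continuity, is a contraction of $X_a$ into itself with constant zero, and $\A$ is its unique fixed point.
\end{thm}
\noindent\textbf{Proof.}
For $\X\ne\mb{0}$, write $\A=\alpha\X+\A_\perp$ with $\alpha=\langle\X,\A\rangle_{\bP}/\|\X\|_{\bP}^2$, so that $\langle\X,\A_\perp\rangle_{\bP}=0$. Then
\begin{equation}\label{split}
\Y\otimes\X-\B\otimes\A=(\Y-\alpha\B)\otimes\X-\B\otimes\A_\perp .
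\end{equation}
The two terms on the right are orthogonal by \eqref{product}, whence
\[
J(\X,\Y)=\|\Y-\alpha\B\|_{\bQ}^2\|\X\|_{\bP}^2+\|\B\|_{\bQ}^2\|\A_\perp\|_{\bP}^2 .
\]
Thus $\F_1(\X)=\alpha\B$. The normalization is defined exactly when $\alpha\ne0$, and then it returns $\B$. Finally, $\F_3(\B)=\A$. \qed

\begin{rem}
The initial guess must avoid a hyperplane, and not only the origin as in \textbf{A4}. On that hyperplane the first update is zero and cannot be normalized. The Gaussian initial guess used in \cite{quarks} avoids it with probability one.
\end{rem}

\subsection{Necessity of separability}
A contraction constant of zero looks much stronger than the Claim. In fact the two are equivalent.

\begin{lem}\label{lem-const}
For any $\Sig\succ0$, if $\F$ is a contraction on $X_a\cap\Dom$ in some norm, then $\F=\A$ on $X_a\cap\Dom$.
\end{lem}
\noindent\textbf{Proof.}
For $t\neq0$ we have $J(t\X,\Y/t)=J(\X,\Y)$, so $\F_1(t\X)=\F_1(\X)/t$. The normalization removes this factor:
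\begin{equation}\label{scale}
t\Dom=\Dom,\qquad\F(t\X)=\F(\X).
\end{equation}
For $\X\in X_a\cap\Dom$ and $0<t\le1$, both $t\X$ and $t\A$ lie in $X_a\cap\Dom$. Therefore
\[
\|\F(\X)-\A\|=\|\F(t\X)-\F(t\A)\|\le t\|\X-\A\|.
\]
Let $t\to0$. \qed

\begin{thm}\label{thm-converse}
Assume \eqref{moments} and \textbf{A3}, and let $\A$ and $\B$ be invertible. Then $\F$ is a contraction on $X_a\cap\Dom$ if and only if $\Sig$ is separable. For a stable VAR model satisfying \textbf{A1}, this happens if and only if $\A$ or $\B$ is a scalar multiple of an orthogonal matrix.
\end{thm}
\noindent\textbf{Proof.} See Appendix A. \qed

\begin{rem}
The appendix of \cite{quarks} evaluates the product $\overline{\mb{M}}_{\widehat{\mb{b}}}^T\overline{\mb{M}}_{\mb{b}}$ of two regression matrices through the scalar $\lambda_{max}(\widetilde{\mb{U}}^T\widetilde{\mb{U}})\,\widehat{\mb{b}}^T\mb{b}$, where $\widetilde{\mb{U}}$ is the data matrix. This is legitimate when $\widetilde{\mb{U}}^T\widetilde{\mb{U}}$ is a multiple of the identity, which in the limit is a special case of \textbf{A5}. It does not follow from \textbf{A2}.
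\end{rem}

\subsection{Non-separable covariances}
Without \textbf{A5}, the splitting \eqref{split} is no longer orthogonal, but it still controls the angle to the true factor. Choose any $\bP,\bQ\succ0$ and $0<m\le M$ such that
\[
m\,\bQ\otimes\bP\preceq\Sig\preceq M\,\bQ\otimes\bP .
\]
Let $\eta$ be given by \eqref{eta} and let $\chi\geq1$ be the condition number of $\bQ$. Denote by $\theta(\X)\in[0,\pi/2]$ the angle, for $\langle\cdot,\cdot\rangle_{\bP}$, between the lines spanned by $\X$ and $\A$.

\begin{thm}\label{thm-cone}
Assume \eqref{moments} and \textbf{A3}. Let $\theta_0=\theta(\X^{(0)})$ satisfy $\cos\theta_0>\chi\eta$, and put $q=\chi\eta/\cos\theta_0<1$. Then all iterates $\X^{(\kappa)}=\F(\X^{(\kappa-1)})$, $\kappa\geq1$, are defined,
\[
\sin\theta(\X^{(\kappa)})\le q^{2\kappa}\sin\theta_0,
\]
and $\X^{(\kappa)}\to\A$ up to sign. Moreover, $\A$ is the only fixed point with $\cos\theta>\chi\eta$.
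\end{thm}
\noindent\textbf{Proof.} See Appendix B. \qed

Under \textbf{A5} one may take $\eta=0$, and the admissible initial guesses fill all of $\Dom$. For a VAR model with $g=\|\A\|_2\|\B\|_2<1$, equation \eqref{lyap} gives $\sigma^2\Id\preceq\Sig\preceq\sigma^2(1-g^2)^{-1}\Id$. With $\bP=\bQ=\Id$, it then suffices that $\cos\theta_0>g^2/(2\sqrt{1-g^2})$.

\section{Examples}
In both examples $\A=\B=\diag(d_1,\dots,d_N)$ with $d_i>0$, and the entries $u_{ij}(k)$ are uncorrelated with variances $w_{ij}$. The cost \eqref{cost} becomes
\[
J(\X,\Y)=\sum_{i,j,k,l}w_{ij}(x_{ik}y_{jl}-a_{ik}b_{jl})^2 .
\]
Minimizing entry by entry, $\F_1(\X)$ and $\F_3(\Y)$ are diagonal, with
\begin{align}
\F_1(\X)_{jj}&=d_j\,\frac{\sum_iw_{ij}d_ix_{ii}}{\sum_{i,k}w_{ij}x_{ik}^2},\label{diag1}\\
\F_3(\Y)_{ii}&=d_i\,\frac{\sum_jw_{ij}d_jy_{jj}}{\sum_{j,l}w_{ij}y_{jl}^2}.\label{diag3}
\end{align}

\subsection{Case study 1: A VAR model with a false fixed point}\label{sec-counter}
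\begin{prop}\label{prop-counter}
For every $N\ge3$ there is a stable VAR model satisfying \textbf{A1}--\textbf{A3}, and a non-zero $\X_\star$ in the interior of $X_a$, not proportional to $\A$, such that $\F(\X)=\X_\star$ for all $\X$ in a neighborhood of $\X_\star$. The covariance $\Sig$ can be taken arbitrarily close to $\Id$.
\end{prop}
\noindent\textbf{Proof.}
Take standard Gaussian noise and $0<d_i<1$. The nodes are independent stable scalar processes,
\[
s_{ij}(k)=d_id_j\,s_{ij}(k-1)+e_{ij}(k),
\]
so \textbf{A1}--\textbf{A3} and \eqref{moments} hold, with $w_{ij}=1/(1-d_i^2d_j^2)$. Put
\[
h_{ij}=h_{ji}=d_i^2d_j^2w_{ij}=\sum_{k\ge1}(d_id_j)^{2k}.
\]
Let $n=N-1$. Choose any $d_2=\dots=d_N\in(0,1)$, and then $d_1\in(d_2,1)$ such that $h_{11}=n^2h_{22}$. As $d_1\ne d_2$, the Cauchy--Schwarz inequality gives $h_{12}^2<h_{11}h_{22}$. Thus $h_{12}=\rho nh_{22}$ with $0<\rho<1$.

Let $\boldsymbol\epsilon=(1,-1,\dots,-1)$ and $\gamma=(1-\rho)/(1+\rho)\in(0,1)$. The sums $\sum_jh_{ij}$ and $\sum_jh_{ij}\epsilon_j$ equal $n^2h_{22}(1\pm\rho)$ for $i=1$, and $nh_{22}(\rho\pm1)$ for $i\ge2$. Hence
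\begin{equation}\label{eig}
\sum_jh_{ij}\epsilon_j=\gamma\,\epsilon_i\sum_jh_{ij}\qquad\text{for all }i.
\end{equation}

Set $\X_\star=\gamma\A\diag(\boldsymbol\epsilon)$. At $\X_\star$ the numerator in \eqref{diag1} is $\gamma d_j^{-2}\sum_ih_{ij}\epsilon_i$, which by \eqref{eig} is non-zero and has the sign $\epsilon_j$. These signs persist for $\X$ near $\X_\star$, so $\F_2(\F_1(\X))=\B\diag(\boldsymbol\epsilon)$ there. By \eqref{diag3} and \eqref{eig},
\[
\F(\X)_{ii}=d_i\,\frac{\sum_jh_{ij}\epsilon_j}{\sum_jh_{ij}}=\gamma d_i\epsilon_i ,
\]
that is, $\F(\X)=\X_\star$. Finally, $d_2\to0$ forces $d_1\to0$ and $\Sig\to\Id$. \qed

For a numerical instance, take $N=3$, $d_1^4=20/27$ and $d_2^4=d_3^4=5/12$. Then $(h_{11},h_{12},h_{22})=(20/7,\,5/4,\,5/7)$ and $\rho=7/8$. Both
\[
\A\qquad\text{and}\qquad\X_\star=\tfrac1{15}\A\diag(1,-1,-1)
\]
are fixed points in $X_a$. No choice of metric can make $\F$ a contraction, and a Gaussian initial guess ends at $\X_\star$ with positive probability.

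\begin{rem}
The Claim also fails if it is read as a statement about all sufficiently large finite $N_t$. The finite-sample maps satisfy \eqref{scale}, so if they were contractions they would be constant, as in Lemma~\ref{lem-const}. Their values at $\A$ and $\X_\star$, however, tend to $\A$ and $\X_\star$ up to sign.
\end{rem}

\subsection{Case study 2: The size of the convergence region}
Let $N=2$ and $\A=\B=\Id$. Use a measured input with $w_{11}=w_{22}=1+\delta$ and $w_{12}=w_{21}=1-\delta$, where $0<\delta<1$. With $\bP=\bQ=\Id$, Theorem~\ref{thm-cone} gives convergence when $\cos\theta_0>\delta/\sqrt{1-\delta^2}$.

For $\X=\diag(x_1,x_2)$, the numerators in \eqref{diag1} are $(x_1+x_2)\pm\delta(x_1-x_2)$. Their signs are opposite exactly when $\cot\theta(\X)<\delta$, that is, when $\cos\theta(\X)<\delta/\sqrt{1+\delta^2}$. In that case \eqref{diag3} gives $\F(\X)=\diag(\delta,-\delta)$. This matrix meets the same condition, so it is a false fixed point. In this family, the threshold of Theorem~\ref{thm-cone} is therefore sharp up to $\mathcal{O}(\delta^3)$.

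\section{Conclusions}
The normalized ALS sweep ignores the scale of its argument, so it can contract $X_a$ only by being constant. It is constant when the covariance of the regressors is separable, by one orthogonal decomposition of the cost, and for invertible factors it is constant in no other case. The theorem of \cite{quarks} thus holds for white inputs, but fails for stable VAR models with invertible factors unless one factor is a multiple of an orthogonal matrix. Convergence survives near the separable case if the initial guess is not too close to being orthogonal to the true factor. We have not determined the exact condition for singular factors, nor the local behavior of the iteration when $\chi\eta\ge1$.

\section*{Appendix A. Proof for Theorem~\ref{thm-converse}}
Sufficiency is Theorem~\ref{thm-main}. Conversely, let $\F$ be a contraction. Since $\A$ is invertible, $X_a$ is a neighborhood of the origin. Lemma~\ref{lem-const} and \eqref{scale} then give $\F=\A$ on all of $\Dom$.

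For $\mb{v},\mb{w}\in\mathbb{R}^N$, define the $N\times N$ matrix
\[
\mb{C}(\mb{v},\mb{w})=(\Id\otimes\mb{v})^T\Sig(\Id\otimes\mb{w}).
\]
It is bilinear in $(\mb{v},\mb{w})$, its transpose is $\mb{C}(\mb{w},\mb{v})$, and $\mb{C}(\mb{v},\mb{v})\succ0$ for $\mb{v}\ne\mb{0}$. The normal equations for $\F_1$ read
\begin{equation}\label{normal}
\sum_i\mb{C}(\mb{x}_i,\mb{x}_i)\,\F_1(\X)=\sum_i\mb{C}(\mb{x}_i,\mb{a}_i)\,\B .
\end{equation}

\subsection*{Proportionality of the blocks}
Fix $\mb{v}\ne\mb{0}$ and $\mb{w}$. We show that $\mb{T}=\mb{C}(\mb{v},\mb{v})^{-1}\mb{C}(\mb{v},\mb{w})$ is a multiple of $\Id$.

Call $t\in\mathbb{R}$ admissible if $\mb{T}+t\Id$ is invertible; this excludes finitely many values. For such $t$, the vector $\mb{z}=\A^{-1}(\mb{w}+t\mb{v})$ is non-zero, and \eqref{normal} gives
\[
\F_1(\mb{v}\mb{z}^T)=(\mb{T}+t\Id)\B/\|\mb{z}\|_2^2 .
\]
So $\mb{v}\mb{z}^T\in\Dom$, and the normalization returns $\pm\Y(t)$, where
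\[
\mb{y}_j(t)=\|\mb{b}_j\|_2\,\frac{(\mb{T}+t\Id)\mb{b}_j}{\|(\mb{T}+t\Id)\mb{b}_j\|_2}.
\]
Put $\mb{G}=\sum_i\mb{C}(\mb{a}_i,\mb{a}_i)\succ0$. Because $\F(\mb{v}\mb{z}^T)=\A$, the function $s\mapsto J(s\A,\pm\Y(t))=\|\pm s\Y(t)-\B\|_{\mb{G}}^2$ is minimal at $s=1$. Hence, for all admissible $t$,
\begin{equation}\label{balance}
|\langle\Y(t),\B\rangle_{\mb{G}}|=\|\Y(t)\|_{\mb{G}}^2 .
\end{equation}

Let $\mathcal{I}$ be the set of indices $j$ for which $\mb{b}_j$ is not an eigenvector of $\mb{T}$. For $j\in\mathcal{I}$, the function $\mb{y}_j$ is real analytic on all of $\mathbb{R}$ and tends to $\pm\mb{b}_j$ as $t\to\pm\infty$. For $j\notin\mathcal{I}$, we have $\mb{T}\mb{b}_j=\tau_j\mb{b}_j$ and $\mb{y}_j(t)=\sign(t+\tau_j)\mb{b}_j$. For large positive $t$ the inner product in \eqref{balance} is positive, and \eqref{balance} reduces to
\[
\sum_{j\in\mathcal{I}}\langle\mb{y}_j(t),\mb{b}_j-\mb{y}_j(t)\rangle_{\mb{G}}=0 .
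\]
By analyticity this identity holds for all real $t$. Letting $t\to-\infty$ gives $-2\sum_{j\in\mathcal{I}}\|\mb{b}_j\|_{\mb{G}}^2=0$, so $\mathcal{I}$ is empty.

If the $\tau_j$ were not all equal, the numbers $t+\tau_j$ would have mixed signs for some admissible $t$. The left side of \eqref{balance} would then be smaller than the right side. Thus $\mb{T}\B=\tau\B$ for a scalar $\tau$, and $\mb{T}=\tau\Id$ since $\B$ is invertible.

\subsection*{Separability}
Define $\bP\succ0$ by $\mb{v}^T\bP\mb{w}=\tr\mb{C}(\mb{v},\mb{w})$, and for $\mb{v}\neq\mb{0}$ let $\bQ_{\mb{v}}=\mb{C}(\mb{v},\mb{v})/\tr\mb{C}(\mb{v},\mb{v})$. By the previous step and comparison of traces,
\[
\mb{C}(\mb{v},\mb{w})=(\mb{v}^T\bP\mb{w})\,\bQ_{\mb{v}} .
\]
Transposing shows that $\bQ_{\mb{v}}=\bQ_{\mb{w}}$ whenever $\mb{v}^T\bP\mb{w}\ne0$. For any two non-zero vectors there is a third that is $\bP$-orthogonal to neither, so $\bQ_{\mb{v}}$ is a constant $\bQ\succ0$. Hence $\Sig=\bQ\otimes\bP$.

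\subsection*{The VAR case}
If $\Sig=\bQ\otimes\bP$, then \eqref{lyap} reads
\[
\bQ\otimes\bP-(\B^T\bQ\B)\otimes(\A^T\bP\A)=\sigma^2\,\Id\otimes\Id .
\]
If $\B^T\bQ\B=c\bQ$ for a scalar $c$, the left side is $\bQ\otimes(\bP-c\A^T\bP\A)$. So $\bQ$ is a multiple of $\Id$ and $\B^T\B=c\Id$. Otherwise $\bQ$ and $\B^T\bQ\B$ are linearly independent. Applying a pair of dual linear functionals to the first Kronecker factor shows that $\bP$ and $\A^T\bP\A$ are multiples of $\Id$, and hence so is $\A^T\A$.

Conversely, the solution of \eqref{lyap} is
\[
\Sig=\sigma^2\sum_{k\ge0}\big((\B^k)^T\B^k\big)\otimes\big((\A^k)^T\A^k\big),
\]
which is separable if $\A^T\A$ or $\B^T\B$ is a multiple of $\Id$. \qed

\section*{Appendix B. Proof for Theorem~\ref{thm-cone}}
The scheme is that of the rank-one analysis in \cite{jain}. We apply it column by column in order to pass through the normalization. Let $\X\neq\mb{0}$ satisfy $\theta=\theta(\X)\le\theta_0$.

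\subsection*{First update and normalization}
Write $\A=\alpha\X+\A_\perp$ as in \eqref{split}. Then $\alpha\ne0$ and $\|\A_\perp\|_{\bP}=|\alpha|\,\|\X\|_{\bP}\tan\theta$. The column $\mb{y}_j$ of $\F_1(\X)$ minimizes $\|(\mb{y}_j-\alpha\mb{b}_j)\otimes\X-\mb{b}_j\otimes\A_\perp\|_{\Sig}$. Lemma~\ref{lem-proj}, with $\mb{W}=\bQ\otimes\bP$ and $\mathcal{V}=\mathbb{R}^N\otimes\X$, gives
\[
\|\mb{y}_j/\alpha-\mb{b}_j\|_{\bQ}\le\eta\tan\theta\,\|\mb{b}_j\|_{\bQ}.
\]
Hence $\|\mb{y}_j/\alpha-\mb{b}_j\|_2\le s\|\mb{b}_j\|_2$, where
\[
s=\sqrt\chi\,\eta\tan\theta\le q\sin\theta/\sqrt\chi<1 .
\]
Whenever $\mb{b}_j\ne\mb{0}$, the vector $\mb{y}_j/\alpha$ is therefore non-zero and makes a Euclidean angle of at most $\arcsin s$ with $\mb{b}_j$. So $\X\in\Dom$. Summing over the columns, $\widehat\Y=\F_2(\F_1(\X))$ satisfies
\begin{equation}\label{close}
\|\widehat\Y\|_F=\|\B\|_F,\quad
|\tr(\widehat\Y^T\B)|\ge\sqrt{1-s^2}\,\|\B\|_F^2 .
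\end{equation}
The Frobenius distance from $\B$ to the line spanned by $\widehat\Y$ is thus at most $s\|\B\|_F$. The angle $\varphi$ between $\B$ and that line, for $\langle\cdot,\cdot\rangle_{\bQ}$, satisfies $\sin\varphi\le\sqrt\chi\,s\le q\sin\theta$. In particular $\varphi\le\theta_0$.

\subsection*{Second update and convergence}
Write $\B=\beta\widehat\Y+\B_\perp$ with $\langle\widehat\Y,\B_\perp\rangle_{\bQ}=0$, so that $\beta\ne0$. The matrix $\F(\X)$ minimizes $\|\widehat\Y\otimes(\X'-\beta\A)-\B_\perp\otimes\A\|_{\Sig}$ over $\X'$. Lemma~\ref{lem-proj} gives
\[
\|\F(\X)/\beta-\A\|_{\bP}\le\eta\tan\varphi\,\|\A\|_{\bP}\le q\sin\varphi\,\|\A\|_{\bP}.
\]
Therefore $\F(\X)\ne\mb{0}$ and $\sin\theta(\F(\X))\le q^2\sin\theta$. The stated bound follows by induction.

Along the iteration $s\to0$, so $\widehat\Y\to\B$ up to sign by \eqref{close}. The map $\F_3$ is odd and continuous away from zero, so $\X^{(\kappa)}\to\A$ up to sign by \eqref{truth}. In particular, a fixed point with $\cos\theta>\chi\eta$ equals $\A$ or $-\A$, and the latter is excluded because $\F(-\A)=\A$. \qed

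\end{document}
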